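# Learning Self-Selection from Biased Ratings Alone: Discrepancy Minimization without an Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Users decide whether to report a rating partly on the basis of the rating itself. Correcting this bias usually requires randomized ratings, or an instrument that moves the rating without moving the decision to report. We show that neither is needed when the propensities of each rating value form a low-rank matrix, or a quotient of two such matrices. The missing mechanism may depend on every taste factor, and its rank may be far larger than the number $h$ of those factors. First, for analytic links and any $h\ge1$, mechanisms of all finite ranks are identified if and only if the components of the link satisfy no linear relation with polynomial coefficients. Logit and probit links meet this condition. Second, for logit-type links, one semidefinite program that minimizes a domain discrepancy recovers adversarially chosen mechanisms of complexity up to $\exp(c\sqrt h)$. Polynomially many ratings per user and item suffice up to complexity $\exp(h^{1/2-\alpha})$. Third, recovery is impossible at complexity $\exp(C\sqrt h)$.

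## 1 Introduction

Offline recommenders are trained on ratings that are missing-not-at-random (MNAR). Inverse propensity score (IPS) weighting removes the resulting bias when the observation probabilities are known [26]. These probabilities are hardest to obtain under self-selection, where they depend on a rating that is usually unobserved. In practice they are estimated from a missing-completely-at-random (MCAR) sample, which is costly to collect.

Saito [24] proposed to avoid this cost through unsupervised domain adaptation, and bounded the ideal loss by the naive loss plus a divergence between the MNAR and MCAR patterns. Saito and Nomura [25] named the underlying problem the *propensity contradiction*. However, the divergence in these bounds need not shrink as data accumulate. The experiments also leave a gap. On Yahoo! R3, the method of [24] has a mean squared error of 1.566, against 1.095 for IPS with rating-dependent propensities fitted on MCAR data. We ask whether such propensities can be learned from MNAR data alone.

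Some assumption is necessary, because every MNAR model has an ignorable counterpart with the same fit [21]. The standard assumption is a shadow variable, which affects the outcome but has no direct effect on selection [8, 20]. This is hard to defend in recommendation. The logging policy is built to exploit taste, and it may be more complex than taste itself.

We show that a structural difference between ratings and propensities can take the place of an instrument. Rating probabilities come from a nonlinear link applied to a latent score, and low-rank matrices cannot cancel the usual links.

Our contributions are as follows.

- We characterize the analytic links under which all finite-rank self-selection mechanisms are identified (Theorem 1). One continuous taste factor is enough.
- We prove that discrepancy minimization over rating-dependent weights recovers the propensities in polynomial time (Theorem 2). The rank of the mechanism may be exponential in $\sqrt h$. The algorithm is given neither the link, the factors, nor $h$.
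- We obtain a generalization bound with no divergence term and no MCAR data (Corollary 1), and show that the scale $\exp(\Theta(\sqrt h))$ is optimal (Theorem 3).

## 2 Preliminaries

This section fixes the notation and describes the rating and propensity models.

### 2.1 Notation and Formulation

There are $m$ users and $n$ items. Let $\mathcal D=[m]\times[n]$ and $N=\min(m,n)$. Each pair has a rating $R_{u,i}\in[K]$, where $K\ge2$, and an observation indicator $O_{u,i}$. Put

$$Q^r_{u,i}=\mathbb P(R_{u,i}=r),\qquad P^r_{u,i}=\mathbb P(O_{u,i}=1\mid R_{u,i}=r).$$

Given $Q$ and $P$, the pairs $(R_{u,i},O_{u,i})$ are independent. The learner sees only the matrices $O^r$ with entries $O_{u,i}\mathbf 1\{R_{u,i}=r\}$.

**Products, quotients, powers and exponentials of $m\times n$ matrices are entrywise.** Thus $\mathbb EO^r=P^rQ^r$. We write $\langle A,B\rangle=\frac1{mn}\sum A_{u,i}B_{u,i}$ and $\|A\|_2^2=\langle A,A\rangle$. The norms $\|A\|_{\rm op}$ and $\|A\|_*$ are the spectral and nuclear norms divided by $\sqrt{mn}$. The max-norm $\|A\|_{\max}$ is the least value of $\max_{u,i}|a_u||b_i|$ over factorizations $A_{u,i}=a_u\cdot b_i$. We use the following standard facts [12, 14]:

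$$|\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_*,\qquad \max\{\|A\|_*,\|A\|_\infty\}\le\|A\|_{\max}\le\sqrt{\operatorname{rank}A}\,\|A\|_\infty,$$

$$\|AB\|_{\max}\le\|A\|_{\max}\|B\|_{\max},\qquad\|AB\|_{\rm op}\le\|A\|_{\max}\|B\|_{\rm op}.\tag{1}$$

### 2.2 Inverse Propensity Score Estimator

Let $\ell$ be a loss with values in $[0,\Delta]$. The ideal loss of a prediction $\widehat R$, and its IPS estimate under propensities $\widehat P$, are

$$\mathcal L_{\rm ideal}(\widehat R)=\frac1{mn}\sum_{\mathcal D}\ell(R_{u,i},\widehat R_{u,i}),\qquad
\widehat{\mathcal L}(\widehat R;\widehat P)=\frac1{mn}\sum_{\mathcal D}\sum_r O^r_{u,i}\frac{\ell(r,\widehat R_{u,i})}{\widehat P^r_{u,i}}.$$

The oracle estimator $\widehat{\mathcal L}(\cdot\,;P)$ is unbiased. Our goal is to reproduce it without knowing $P$.

### 2.3 Rating and Propensity Models

A *link* is a map $f$ from $\mathbb R$ to the probability vectors in $\mathbb R^K$.

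**Definition 1.** (Logit-type link) A link is of logit type if

$$f_r(t)=\frac{\sum_{b=1}^JL_{rb}e^{\lambda_bt}}{D(t)},\qquad D(t)=\sum_bD_be^{\lambda_bt},\qquad D_b=\sum_rL_{rb},$$

where the real numbers $\lambda_b$ are distinct and $L$ is a nonnegative matrix of rank $K$.

Binary and adjacent-category logit models have this form with diagonal $L$. The ordered logit model has it after its probabilities are put over a common denominator.

**Definition 2.** (Complexity of a mechanism) For $\gamma\ge2$, let $\mathcal W_\gamma$ be the convex set of tuples of matrices $W=(W^0,\dots,W^K)$ such that

$$1\le W^r\le W^0\ \text{ entrywise},\qquad\|W^r\|_{\max}\le\gamma\qquad(0\le r\le K).$$

A mechanism has *complexity $\gamma$ at level $p$* if $P^r=pW^0/W^r$ for some $W\in\mathcal W_\gamma$ and all $r\in[K]$.

Suppose that all propensities lie in $[p,Bp]$, with $B\ge2$. Two cases are of main interest.

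- If each $1/P^r$ has rank at most $k$, take $W^0=B$ and $W^r=Bp/P^r$. This gives $\gamma=B\sqrt k$. The user, item, user-item and naive Bayes propensities of [24] all have $k=1$.
- If each $P^r$ has rank at most $k$, take $W^0=\prod_s(P^s/p)$ and $W^r=\prod_{s\ne r}(P^s/p)$. This gives $\gamma=(B\sqrt k)^K$.

The matrices for different rating values need not be related.

## 3 Proposed Method

We first settle identification at the population level. We then derive a finite-sample bound and an algorithm that attains it. All proofs appear in the supplementary materials.

### 3.1 Identification

Users and items have independent types $\xi$ and $\upsilon$ in arbitrary probability spaces. The types determine taste factors $x(\xi),y(\upsilon)\in\mathbb R^h$, whose laws are absolutely continuous. Types may also carry any other information. A kernel has *finite rank* if it is a finite sum of products $\alpha(\xi)\beta(\upsilon)$ of measurable functions. A mechanism is *rational* if each $P^r(\xi,\upsilon)\in(0,1]$ is a quotient of two finite-rank kernels. Equalities between kernels are meant almost everywhere.

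**Definition 3.** (Polynomial independence) A link is polynomially independent if $\sum_rg_rf_r\equiv0$, with real polynomials $g_r$, forces every $g_r$ to be zero.

**Lemma 1.** Let $f$ be real-analytic and polynomially independent. If finite-rank kernels $V^1,\dots,V^K$ satisfy $\sum_rV^rf_r(x\cdot y)=0$, then all of them are zero.

**Theorem 1.** (Identification at every finite rank) Let $h\ge1$, let $f$ be real-analytic, and let $Q=f(x\cdot y)$. The following are equivalent.

(a) The link $f$ is polynomially independent.

(b) Whenever $P,P'$ are rational, $Q'$ is any measurable kernel of probability vectors, and $P^rQ^r=P'^rQ'^r$ for all $r$, we have $P'=P$ and $Q'=Q$.

All logit-type links and all ordered probit links satisfy (a).

The competing rating law $Q'$ is unrestricted. Identification therefore uses no knowledge of the link.

### 3.2 Theoretical Bound

We now return to a finite, sparsely observed matrix.

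**Assumption 1.** The coordinates of the unobserved factors $x_u,y_i\in\mathbb R^h$ are independent. They have law $\mu$ for users and $\nu$ for items, and both laws are centered, nondegenerate and sub-Gaussian. The ratings follow

$$Q^r=f_r(A+G),\qquad G_{u,i}=x_u\cdot y_i/\sqrt h,$$

where $f$ is of logit type and $\|A\|_{\max}\le\log\gamma$. The mechanism is $P^r=pW^0/W^r$ with $W\in\mathcal W_\gamma$. Both $A$ and $W$ may be chosen by an adversary who knows all the factors.

The matrix $A$ accommodates user and item biases. From here on, $C$ and $c$ denote positive constants that depend only on $f,\mu,\nu$ and may change between occurrences.

**Definition 4.** (Rating-dependent discrepancy) For $W'\in\mathcal W_\gamma$, let

$$\operatorname{disc}(W')=\Big\|\frac1p\sum_{r=1}^KW'^rO^r-W'^0\Big\|_{\rm op}.\tag{2}$$

This compares the reweighted MNAR pattern with a target pattern $W'^0$ that is common to all rating values. For the squared loss and the unit max-norm ball $\mathcal H$, Eq. (1) shows that the $\mathcal H\Delta\mathcal H$-divergence [3, 24] between these two weightings is at most $4\operatorname{disc}(W')$. Learning the target together with the weights keeps the problem convex when the propensities are quotients.

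In the next three lemmas, kernels are functions of $(x,y)\sim\mu^{\otimes h}\otimes\nu^{\otimes h}$, and $\|\cdot\|_{\rm op}$ is the norm of the associated integral operator on $L^2$. We regard $G$ as such a kernel. Define

$$\phi_\mu(t)=\frac{\operatorname{sign}t-\mathbb E_\mu\operatorname{sign}X}{\mathbb E_\mu|X|},\qquad S(x,y)=\frac1{\sqrt h}\sum_{t=1}^h\phi_\mu(x_t)\phi_\nu(y_t),$$

with $\phi_\nu$ defined in the same way. The function $\phi_\mu$ is bounded and centered, and $\mathbb E_\mu X\phi_\mu(X)=1$. Let $\Lambda=\{\lambda_b-\lambda_s:b,s\in[J]\}$ and $\bar\lambda=\max\Lambda$.

The first lemma constructs our substitute for an instrument. When tested against matrices of small max-norm, it preserves constants and removes the other exponentials in the link.

**Lemma 2.** (Synthetic instrument) For every integer $1\le q\le c\sqrt h$, there is a kernel $\chi$ with the following properties.

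(i) For every $\lambda\in\Lambda$, the kernel $\Psi_\lambda=e^{\lambda G}\chi-\mathbf 1\{\lambda=0\}$ satisfies $\|\Psi_\lambda\|_{\rm op}\le(Cq/\sqrt h)^q$.

(ii) Every matrix $[\chi(x_u,y_i)]$ has max-norm at most $h^{Cq}$.

(iii) Pointwise, $|\chi|\le(Cq)^{Cq}e^{|S|}$.

The second lemma prevents a matrix of small max-norm from concentrating on pairs with extreme scores.

**Lemma 3.** For every integer $1\le q\le c\sqrt h$ and $\theta=(8\bar\lambda+2)\sqrt q$, there is a real kernel $\Psi_*$ such that

$$e^{\theta|G|}+e^{\theta|S|}\le(Cq)^q+\Psi_*,\qquad\|\Psi_*\|_{\rm op}\le(Cq/\sqrt h)^q,\qquad\|\Psi_*\|_{L^4}\le(Cq)^q.$$

**Lemma 4.** For every real kernel $\Psi\in L^4$,

$$\mathbb E\big\|[\Psi(x_u,y_i)]\big\|_{\rm op}\le\|\Psi\|_{\rm op}+2\|\Psi\|_{L^4}N^{-1/4}.$$

Put $d=pN$. This is a lower bound on the expected number of ratings of every user and every item.

**Theorem 2.** (Recovery of the propensities) Suppose that Assumption 1 holds and $d\ge\log(m+n)$. Let $\widehat W\in\mathcal W_\gamma$ minimize $\operatorname{disc}$ to within $d^{-1/2}$, and put $\widehat P^r=p\widehat W^0/\widehat W^r$. For any integer $1\le q\le c\sqrt h$, let

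$$\mathcal E=\gamma^C\left[\Big(\frac{Cq}{\sqrt h}\Big)^q+\frac{h^{Cq}}{d^{1/4}}\right].\tag{3}$$

Then

$$\mathbb E\sum_r\big\|P^r/\widehat P^r-1\big\|_2^2\le\mathcal E,\qquad
\mathbb E\sup_{\widehat R}\big|\widehat{\mathcal L}(\widehat R;\widehat P)-\widehat{\mathcal L}(\widehat R;P)\big|\le\Delta\sqrt{\mathcal E}.$$

The supremum is over all prediction matrices.

### 3.3 Algorithm

Theorem 2 leads to the following procedure.

**Algorithm 1** Rating-Dependent Discrepancy Minimization

**Input:** observed matrices $O^1,\dots,O^K$; level $p$; complexity bound $\gamma$.

1. Minimize Eq. (2) over $\mathcal W_\gamma$ to accuracy $d^{-1/2}$, obtaining $\widehat W$.
2. Return $\widehat P^r=p\widehat W^0/\widehat W^r$ for $r\in[K]$.

The spectral norm and the max-norm are semidefinite representable. The feasible set is bounded and has the interior point $W^0=7/4$, $W^1=\dots=W^K=5/4$. Step 1 therefore takes time polynomial in $m$, $n$ and $\log\gamma$. The integer $q$ appears only in the analysis.

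**Corollary 1.** (Generalization without a divergence term) Consider the setting of Theorem 2.

(a) Fix $\alpha\in(0,1/2)$ and let $h$ be large enough in terms of $\alpha,f,\mu,\nu$. If $\varepsilon\in(0,1)$, $\gamma/\varepsilon\le\exp(h^{1/2-\alpha})$ and $d\ge(\gamma h/\varepsilon)^{C/\alpha}$, then $\mathcal E\le\varepsilon^2$ for some $q$.

(b) If $h\ge C$, $\gamma\le e^{c\sqrt h}$ and $d\ge h^{C\sqrt h}$, then $\mathcal E\le e^{-c\sqrt h}$ for some $q$.

(c) Let $\mathcal H$ be a fixed finite class, let $\delta\in(0,1)$, and put $\beta=\log(4|\mathcal H|/\delta)/(pmn)$. With probability at least $1-\delta$, every $\widehat R\in\mathcal H$ satisfies

$$\big|\mathcal L_{\rm ideal}(\widehat R)-\widehat{\mathcal L}(\widehat R;\widehat P)\big|\le\Delta\Big(\sqrt{2\beta}+\beta+\frac{2\sqrt{\mathcal E}}\delta\Big).$$

For example, take $\alpha=1/6$. Rank-$k$ propensities in $[p,Bp]$ are then learned to accuracy $\varepsilon$ once $d\ge\operatorname{poly}(k,B,h,1/\varepsilon)+\log(m+n)$, provided that $h\ge C\log^3(kB/\varepsilon)$.

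## 4 Optimality and Scope

### 4.1 Lower Bound

The next result concerns the event $\|G\|_{\max}\le C\sqrt h$. This event always holds when $\mu$ and $\nu$ have bounded support. In general it has probability at least $1-e^{-h}$ when $m+n\le e^h$.

**Theorem 3.** (Impossibility) Let $f$ be any logit-type link, and let $A=0$ and $p\le1/2$. On the event above, there are a logit-type link $f'$ and two mechanisms $P,P'$ of complexity $e^{C'\sqrt h}$ at level $p$ such that $(f,P)$ and $(f',P')$ generate the same observed data. Here $C'$ depends only on $f,\mu,\nu$. Under one of the two models, any estimator has expected squared relative error, measured as in Theorem 2, at least $1/200$. This holds even if the estimator is given the factors.

Together with Corollary 1(b), this places the limit of recovery at $\log\gamma=\Theta(\sqrt h)$.

### 4.2 Discussion

Assumption 1 contains no exclusion restriction. For bounded factors and $A=0$, it allows $P^r=p(1+(G-r)^2)$, which has complexity $h^{O(K)}$. Here the propensities of a pair determine its score. Hence no variable can change the rating law while leaving the selection rule fixed.

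The results do rely on the structure of the propensities. As the proof of Theorem 3 shows, it is not enough for them to be smooth functions of the score. The finite-sample bound is restricted to logit-type links and independent coordinates. It has an error floor that is exponentially small in $\sqrt h$, and its polynomial exponents have not been optimized. We report no experiments.

## 5 Related Work

### 5.1 Propensity-based Recommendation

Joint models of ratings and missingness [10, 18] allow self-selection but do not come with recovery guarantees. Schnabel et al. [26] estimate rating-dependent propensities with an MCAR sample. Ma and Chen [15] and Mao et al. [17] fit a low-rank model to the observation pattern alone. In our notation, that approach targets $\sum_rP^rQ^r$ and not the individual $P^r$.

Bhattacharya and Chatterjee [4] let the observation probability be a function of the underlying low-rank entry. The recent analysis of Chen et al. [5] shares factors between ratings and missingness, but assumes that the rating noise is independent of the pattern. Xie et al. [28] prove identification under conditional absence of self-censoring. Matrix methods that allow dependence on the realized value use covariates [11], or a pairwise likelihood from which a structured selection term cancels [1, 13]. We are not aware of an earlier guarantee for separate propensity matrices of high rank for each rating value.

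### 5.2 Nonignorable Missing Data

The equation $\sum_r\mathbb EO^r/P^r=1$ behind Definition 4 is the moment condition of the shadow variable literature [8, 20]. That literature obtains uniqueness from an observed instrument and a completeness assumption. Identification from functional form goes back to Heckman [9], and Miao et al. [19] establish it for normal outcomes and parametric selection. Theorem 1 belongs to this line, but its regressors are latent, its link is unspecified, and its mechanism has arbitrarily many parameters per user and item. The construction in Theorem 3 is the ignorable counterpart of Molenberghs et al. [21]. Our addition is the calculation of its complexity.

### 5.3 Domain Adaptation and Polynomial Methods

Mansour et al. [16] introduced reweighting by discrepancy minimization, and Cheng and Ge [6] used spectral reweighting in matrix completion. Their weights do not depend on the label.

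Lemma 2 is inspired by lower bounds in communication complexity [22, 27], where orthogonality to low-degree polynomials produces matrices of small spectral norm. It also uses two classical devices: majority amplification, and unbiased estimation of a polynomial by U-statistics. The limit taken in Lemma 1 is the space of least terms of de Boor and Ron [7]. Lemma 4 is a standard argument, as in [23].

## 6 Conclusion

We showed that low-rank self-selection can be learned from biased ratings alone, even when it depends on all taste factors and has much higher rank than taste. Identification at every finite rank is equivalent to polynomial independence of the link. For logit-type links, a convex form of domain discrepancy minimization reproduces oracle IPS up to the optimal complexity scale $\exp(\Theta(\sqrt h))$.

The optimal sample complexity remains open, as does a finite-sample theory for probit links.

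# Supplementary Materials

## A Omitted Proofs

### A.1 Proof of Lemma 1

*Proof.* We use the fact that a real-analytic function on $\mathbb R^h$ that vanishes on a set of positive Lebesgue measure is identically zero.

Suppose that $V=(V^r)_r$ is nonzero. Write $V=\sum_{b=1}^k\alpha_b(\xi)\beta_b(\upsilon)$, where the $\mathbb R^K$-valued functions $\beta_b$ are linearly independent modulo null sets. Then $\alpha(\xi)\ne0$ with positive probability.

*Step 1: the user side can be made analytic.* Put $g_b(x,\upsilon)=\beta_b(\upsilon)\cdot f(x\cdot y(\upsilon))$. Let $\Upsilon_0$ be the set of $\upsilon$ for which $\sum_b\alpha_b(\xi)g_b(x(\xi),\upsilon)=0$ for almost every $\xi$. It has full measure by Fubini's theorem.

For any $\upsilon_1,\dots,\upsilon_k\in\Upsilon_0$, the analytic function $\det[g_b(x,\upsilon_j)]_{j,b}$ vanishes at $x(\xi)$ with positive probability. By absolute continuity it is identically zero. Thus the vectors $(g_b(\cdot,\upsilon))_b$, for $\upsilon\in\Upsilon_0$, have rank less than $k$ over the fraction field of the real-analytic functions. Clearing denominators in a null vector gives analytic functions $a_1,\dots,a_k$, not all zero, with

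$$\sum_ba_b(x)\,\beta_b(\upsilon)\cdot f(x\cdot y(\upsilon))=0\qquad(x\in\mathbb R^h,\ \upsilon\in\Upsilon_0).\tag{4}$$

*Step 2: a relation exists for every item factor.* Let $\mathcal V$ be the finite-dimensional space of maps $\sum_ba_b(\cdot)w_b$ with $w_b\in\mathbb R^K$, and let $v_1,\dots,v_e$ be a basis. Since the $\beta_b$ are independent, $\sum_ba_b(\cdot)\beta_b(\upsilon)$ is nonzero with positive probability. By Eq. (4), the functions

$$x\mapsto v_j(x)\cdot f(x\cdot y),\qquad j=1,\dots,e,\tag{5}$$

are linearly dependent at $y=y(\upsilon)$ with positive probability. Dependence means that all their $e\times e$ evaluation determinants vanish. Each determinant is analytic in $y$, so the functions are dependent for every $y\in\mathbb R^h$.

*Step 3: rescaling.* Choose the basis adapted to the filtration of $\mathcal V$ by order of vanishing at $0$. Then the lowest homogeneous Taylor parts $v_j^\circ$, of degrees $o_j$, are linearly independent.

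Apply Step 2 with $y=(1/s,0,\dots,0)$ and $x=sz$. For each $s>0$, this gives a unit vector $w(s)\in\mathbb R^e$ such that

$$\sum_jw_j(s)\,s^{-o_j}v_j(sz)\cdot f(z_1)=0\qquad(z\in\mathbb R^h).$$

Let $s\to0$ along a sequence on which $w(s)\to w$. We obtain $g(z)\cdot f(z_1)=0$, where $g=\sum_jw_jv_j^\circ$ is a nonzero polynomial map. Fix $z_2,\dots,z_h$ so that $g$ remains nonzero as a polynomial in $z_1$. This contradicts polynomial independence. □

### A.2 Proof of Theorem 1

*Proof.* Assume (a). Summing $Q'^r=P^rQ^r/P'^r$ over $r$ gives

$$\sum_r(P^r/P'^r-1)f_r(x\cdot y)=0.$$

Finite-rank kernels form a ring. We can therefore multiply by a common denominator, nonzero almost everywhere, that makes all coefficients finite-rank. Lemma 1 gives $P=P'$, and hence $Q=Q'$.

Conversely, suppose that $g\cdot f\equiv0$ for a nonzero polynomial vector $g$. Put $w_r=1+g_r/(1+|g|^2)$, evaluated at $x\cdot y$. Each $w_r$ is a quotient of finite-rank kernels with values in $[1/2,3/2]$. Take $P^r=1/4$, $P'^r=1/(4w_r)$ and $Q'^r=w_rQ^r$. Then $Q'$ is a probability vector and $P^rQ^r=P'^rQ'^r$. Since $x\cdot y$ has no atoms, $P'\ne P$. Thus (b) fails.

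For a logit-type link, $g\cdot f\equiv0$ gives $\sum_b(L^\top g)_b(t)e^{\lambda_bt}\equiv0$. Distinct exponentials are independent over the polynomials, so $L^\top g=0$ and $g=0$. For an ordered probit link with distinct thresholds, $f_{r+1}(t)/f_r(t)$ decays at least exponentially as $t\to-\infty$. The first nonzero term $g_rf_r$ therefore dominates all later terms, and no relation is possible. □

### A.3 Proof of Lemma 2

*Proof.* The condition $1\le q\le c\sqrt h$ forces $h$ to be large when $c$ is small. We begin with two estimates for a single coordinate $(x,y)\sim\mu\otimes\nu$.

Let $M(z)=\mathbb Ee^{zxy/\sqrt h}$ and $\rho_z=e^{zxy/\sqrt h}/M(z)$. The variable $xy$ is centered and subexponential, and $|e^w-1-w|\le|w|^2e^{|w|}$. Hence there is $c_1>0$ such that, for complex $|z|\le c_1\sqrt h$, the map $z\mapsto\rho_z\in L^2$ is holomorphic and

$$M(z)=1+O(|z|^2/h),\qquad\rho_z=1+\frac{zxy}{\sqrt h}+O_{L^2}(|z|^2/h).\tag{6}$$

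Next, split each $L^2$ space into constants and centered functions. A kernel $\kappa$ then becomes a $2\times2$ block operator. Suppose that its mean has modulus at most $a$, where $a\ge1$, its off-diagonal blocks have norm at most $b$, and its centered block has norm at most $1/2$. The top eigenvalue $t\ge a$ of the matrix of these bounds satisfies $(t-a)(t-1/2)=b^2$. Therefore

$$\|\kappa\|_{\rm op}\le a+2b^2.\tag{7}$$

The kernels $xy$ and $\tau=\phi_\mu(x)\phi_\nu(y)$ lie entirely in the centered block.

*Construction.* For $\lambda\in\Lambda$, put $\sigma_\lambda=\sqrt h\,\tau\rho_\lambda$ and $z_\lambda=\mathbb E\sigma_\lambda$. By Eq. (6),

$$\sigma_\lambda=\sqrt h\,\tau+O_{L^2}(1),\qquad z_\lambda=\lambda+O(h^{-1/2}),\qquad z_0=0.\tag{8}$$

Define

$$\omega(z)=\prod_{\lambda\in\Lambda\setminus\{0\}}\Big(1-\frac z{z_\lambda}\Big),\qquad
\pi=\sum_{j=q}^{2q-1}\binom{2q-1}j\omega^j(1-\omega)^{2q-1-j}.$$

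Then $\omega^q$ divides $\pi$, and $(1-\omega)^q$ divides $1-\pi$. Consequently, for every $\lambda\in\Lambda$, the polynomial $\pi^\lambda=\pi-\mathbf 1\{\lambda=0\}$ vanishes to order at least $q$ at $z_\lambda$. Writing $\pi=\sum_j\pi_jz^j$, we have $\deg\pi\le Cq\le h$ and $\sum_j|\pi_j|\le C^q$. For $x,y\in\mathbb R^h$, set

$$\chi(x,y)=\sum_j\pi_j\,h^{j/2}\binom hj^{-1}\sum_{T\subset[h],\,|T|=j}\ \prod_{t\in T}\tau(x_t,y_t).$$

*Property (ii).* Each product is a rank-one kernel bounded by $C^j$. The triangle inequality gives the bound $\sum_j|\pi_j|(C\sqrt h)^j\le h^{Cq}$.

*Property (iii).* The inequality $|1+v|\le e^{\operatorname{Re}v+|v|^2/2}$ gives

$$\Big|\prod_{t=1}^h\big(1+w\tau(x_t,y_t)/\sqrt h\big)\Big|\le Ce^{|S|}\qquad(|w|=1).$$

By Cauchy's estimate, the sum over $|T|=j$ has modulus at most $Ch^{j/2}e^{|S|}$. Now use $\binom hj\ge(h/j)^j$.

*Property (i).* Fix $\lambda\in\Lambda$. Write $[w^j]g$ for the coefficient of $w^j$ in a polynomial $g$, and define the linear map

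$$\mathcal F(g)=\sum_j\pi^\lambda_j\binom hj^{-1}[w^j]g.$$

It satisfies $\mathcal F((1+wz)^h)=\pi^\lambda(z)$. Differentiating at $z=z_\lambda$ gives

$$\mathcal F\big(w^e(1+wz_\lambda)^{h-e}\big)=0\qquad(0\le e<q).\tag{9}$$

Introduce a complex parameter $\zeta$ and put

$$\kappa_{w,\zeta}=1+wz_\lambda+\zeta\big(\rho_\lambda-1+w(\sigma_\lambda-z_\lambda)\big),\qquad\mathcal T(\zeta)=\mathcal F\big(\kappa_{w,\zeta}^{\otimes h}\big).$$

Since $\kappa_{w,1}=\rho_\lambda(1+w\sqrt h\,\tau)$, we have $\Psi_\lambda=M(\lambda)^h\,\mathcal T(1)$.

The coefficient of $\zeta^j$ in $\kappa_{w,\zeta}^{\otimes h}$ is $(1+wz_\lambda)^{h-j}$ times a kernel-valued polynomial in $w$ of degree at most $j$. The polynomials $w^e(1+wz_\lambda)^{j-e}$, for $0\le e\le j$, form a basis in that degree. By Eq. (9), $\mathcal T$ therefore vanishes to order at least $q$ at $\zeta=0$.

Now take $|w|=q/h$ and $|\zeta|=c_0\sqrt h/q$. By Eqs. (6) and (8), the kernel $\kappa_{w,\zeta}$ satisfies the following bounds.

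- Its mean has modulus at most $1+Cq/h$.
- Its off-diagonal blocks have norm at most $C|\zeta|q/h=Cc_0/\sqrt h$.
- Its centered block has norm at most $C|\zeta|q/\sqrt h=Cc_0$.

Choose $c_0$ so that the last bound is at most $1/2$. Eq. (7) gives $\|\kappa_{w,\zeta}\|_{\rm op}\le1+Cq/h$, so the $h$-fold tensor power has norm at most $e^{Cq}$. Cauchy's estimate in $w$ yields

$$\|\mathcal T(\zeta)\|_{\rm op}\le e^{Cq}\sum_{j\le Cq}|\pi_j^\lambda|\,(j/h)^j(h/q)^j\le C^q.$$

Taking $c\le c_0$ puts $\zeta=1$ in the disc of radius $c_0\sqrt h/q$. The maximum principle for $\mathcal T(\zeta)/\zeta^q$ then gives $\|\mathcal T(1)\|_{\rm op}\le(Cq/\sqrt h)^q$. Finally, $M(\lambda)^h\le C$ by Eq. (6). □

### A.4 Proof of Lemma 3

*Proof.* Let $\mathcal R(z)=\rho_z^{\otimes h}=e^{zG}/M(z)^h$. For $|z|\le h^{1/4}$, the kernel $\rho_z$ has mean $1$, off-diagonal blocks of norm at most $C/\sqrt h$, and a centered block of norm at most $1/2$. By Eq. (7), $\|\mathcal R(z)\|_{\rm op}\le(1+C/h)^h\le C$.

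Interpolate at the imaginary nodes $\zeta_j=\mathrm ij/(2q)$, for $1\le j\le2q$. Let $l_j$ be the Lagrange polynomials and let $\Omega(z)=\prod_j(z-\zeta_j)$. For small $c$ we have $\theta+1\le h^{1/4}/2$. For $\lambda=\pm\theta$, Hermite's remainder formula reads

$$\mathcal R(\lambda)-\sum_jl_j(\lambda)\mathcal R(\zeta_j)=\frac1{2\pi\mathrm i}\oint_{|z|=h^{1/4}}\frac{\Omega(\lambda)}{\Omega(z)}\,\frac{\mathcal R(z)}{z-\lambda}\,dz.$$

The right side has operator norm at most $C(2(\theta+1)/h^{1/4})^{2q}\le(Cq/\sqrt h)^q$. Moreover,

$$\sum_j|l_j(\lambda)|\le\sum_j\frac{(2q(\theta+1))^{2q-1}}{(j-1)!\,(2q-j)!}\le(2e(\theta+1))^{2q}\le(Cq)^q.$$

Since the nodes are imaginary, $|\mathcal R(\zeta_j)|=|M(\zeta_j)|^{-h}\le C$ pointwise.

Multiply the interpolation identity by $M(\lambda)^h\le C^q$ and take real parts. This writes $e^{\lambda G}$ as a function bounded by $(Cq)^q$ plus a remainder of operator norm at most $(Cq/\sqrt h)^q$. The remainder has $L^4$ norm at most $(Cq)^q$, because $\|e^{\lambda G}\|_{L^4}=M(4\lambda)^{h/4}\le C^q$.

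The same argument applies to $S$, with $\tau$ in place of $xy$. Let $\Psi_*$ be the sum of the four remainders for $e^{\pm\theta G}$ and $e^{\pm\theta S}$. □

### A.5 Proof of Lemma 4

*Proof.* First sample the users, obtaining a kernel $\Psi_X$ on $[m]\times\mathbb R^h$, with the uniform measure on $[m]$. The operator $\Psi_X^*\Psi_X$ is an average of $m$ independent rank-one operators with mean $\Psi^*\Psi$. Its expected squared Hilbert–Schmidt distance from that mean is at most $\|\Psi\|_{L^4}^4/m$. Hence

$$\mathbb E\|\Psi_X\|_{\rm op}^2\le\|\Psi\|_{\rm op}^2+\|\Psi\|_{L^4}^2/\sqrt m.$$

Repeat the argument for the items, conditionally on the users, and use $\mathbb E\|\Psi_X\|_{L^4}^2\le\|\Psi\|_{L^4}^2$. The expected squared norm of the sampled matrix is then at most $\|\Psi\|_{\rm op}^2+2\|\Psi\|_{L^4}^2/\sqrt N$. Jensen's inequality completes the proof. □

### A.6 Proof of Theorem 2

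*Proof.* Kernels now stand for their matrices of values at $(x_u,y_i)$. Since $\gamma\ge2$, constants can be absorbed into $\gamma^C$. Let $\eta$ be the largest operator norm among the matrices $\Psi_*$ and $\Psi_\lambda$, $\lambda\in\Lambda$. Lemma 2(ii) and Eq. (6) give $\|\Psi_\lambda\|_{L^4}\le h^{Cq}$. By Lemmas 2–4 and $N\ge d$,

$$\mathbb E\eta\le(Cq/\sqrt h)^q+h^{Cq}d^{-1/4}.\tag{10}$$

*Step 1: the population discrepancy is small.* Put $Z^r=P^rQ^r/p$ and $\zeta=\max_r\|O^r/p-Z^r\|_{\rm op}$. Write $\mathbb E'$ for expectation given the factors, $A$ and $W$.

We use the following consequence of [2, Corollary 3.12 and Remark 3.13]. Suppose that an $m\times n$ matrix has independent centered entries, bounded by $b$ and with variances at most $v$. Then its expected unnormalized spectral norm is at most an absolute constant times $\sqrt{v\max(m,n)}+b\sqrt{\log(m+n)}$. With $v=\gamma/p$ and $b=1/p$, this gives $\mathbb E'\zeta\le C\sqrt{\gamma/d}$.

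The true weights satisfy $\sum_rW^rZ^r=W^0$, so $\operatorname{disc}(W)\le K\gamma\zeta$ by Eq. (1). Let $F=\sum_r\widehat W^rZ^r-\widehat W^0$. A second use of Eq. (1) gives

$$\|F\|_{\rm op}\le2K\gamma\zeta+d^{-1/2},\qquad\mathbb E'\|F\|_{\rm op}\le\gamma^Cd^{-1/2}.\tag{11}$$

*Step 2: clearing denominators.* Let $\Pi=\prod_{r=1}^KW^r$ and

$$V^r=\Pi\,\widehat W^0\Big(\frac{P^r}{\widehat P^r}-1\Big)=W^0\widehat W^r\prod_{s\in[K]\setminus\{r\}}W^s-\Pi\,\widehat W^0.$$

Then

$$|P^r/\widehat P^r-1|\le|V^r|,\qquad\|V^r\|_{\max}\le2\gamma^{K+1},\qquad\sum_rV^rQ^r=\Pi F.\tag{12}$$

For $b\in[J]$, define

$$E^b=e^{\lambda_bA}\sum_rL_{rb}V^r,\qquad H^b=D_b\,e^{\lambda_bA}\,\Pi F.$$

The power series of the exponential gives $\|e^{\lambda_bA}\|_{\max}\le\gamma^{|\lambda_b|}$. Hence $\|E^b\|_{\max}\le\gamma^C$ and $\|H^b\|_{\rm op}\le\gamma^C\|F\|_{\rm op}$.

Write $|E|^2=\sum_b(E^b)^2$ and $\|E\|_2^2=\sum_b\|E^b\|_2^2$. Since $L$ has rank $K$ and $\|A\|_\infty\le\log\gamma$,

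$$\sum_r\|V^r\|_2^2\le\gamma^C\|E\|_2^2.\tag{13}$$

Multiplying the last identity in Eq. (12) by $D(A+G)$ gives

$$\sum_bE^be^{\lambda_bG}=\sum_bH^be^{\lambda_bG}.\tag{14}$$

At each pair $(u,i)$, all terms on the right have the same sign. Each is therefore bounded in modulus by the left side, so

$$|H^b|\le C|E|\,e^{\bar\lambda|G|}.\tag{15}$$

*Step 3: applying the instrument.* Multiply Eq. (14) by $E^se^{-\lambda_sG}\chi$, sum over $s$, and average over pairs:

$$\sum_{s,b}\big\langle E^sE^b,\,e^{(\lambda_b-\lambda_s)G}\chi\big\rangle=\sum_{s,b}\big\langle E^sH^b,\,e^{(\lambda_b-\lambda_s)G}\chi\big\rangle.\tag{16}$$

The left side equals $\|E\|_2^2+\sum_{s,b}\langle E^sE^b,\Psi_{\lambda_b-\lambda_s}\rangle$. By Eq. (1), it is at least $\|E\|_2^2-\gamma^C\eta$.

On the right, split each exponential into its Taylor polynomial of degree less than $j_0$ and a remainder. The remainder has modulus at most

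$$\frac{(\bar\lambda|G|)^{j_0}}{j_0!}e^{\bar\lambda|G|}\le(4q)^{-j_0/2}e^{(2\sqrt q+1)\bar\lambda|G|}.$$

By Eq. (15) and Lemma 2(iii), the remainders contribute at most

$$(Cq)^{Cq}(4q)^{-j_0/2}\big\langle|E|^2,\,e^{|S|+4\bar\lambda\sqrt q|G|}\big\rangle.$$

The last exponential is at most $e^{\theta|S|}+e^{\theta|G|}$. Lemma 3 therefore bounds the inner product by $(Cq)^q\|E\|_2^2+\gamma^C\eta$. None of these constants depends on $j_0$. Choose $j_0=C_1q$ with a large enough constant integer $C_1$. The remainders then contribute at most $\frac12\|E\|_2^2+\gamma^C\eta$.

For the polynomial terms, Eq. (1) and Lemma 2(ii) give

$$|\langle E^sH^b,G^j\chi\rangle|\le\|E^s\|_{\max}\|\chi\|_{\max}\|H^b\|_{\rm op}\|G^j\|_*\le\gamma^Ch^{Cq}\|F\|_{\rm op}\|G^j\|_*.$$

Combining these estimates in Eq. (16), we obtain

$$\|E\|_2^2\le\gamma^C\Big(\eta+h^{Cq}\|F\|_{\rm op}\sum_{j<j_0}\|G^j\|_*\Big).\tag{17}$$

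Steps 2 and 3 are deterministic. They hold however $A$, $W$ and $\widehat W$ depend on the factors and the data.

*Step 4: expectations.* The matrix $G^j$ factors through the vectors $x_u^{\otimes j}$ and $y_i^{\otimes j}$. Hence, for $1\le j<j_0$,

$$\mathbb E\|G^j\|_*\le\big(\mathbb E|x_1|^{2j}\,\mathbb E|y_1|^{2j}\big)^{1/2}\le(Chj)^j\le h^{Cq},$$

and $\|G^0\|_*=1$. Take the conditional expectation $\mathbb E'$ in Eq. (17), and then the full expectation. Eqs. (10), (11) and (13) give $\mathbb E\sum_r\|V^r\|_2^2\le\mathcal E$. The first claim follows from Eq. (12).

For the second claim, the difference of the two IPS losses is at most $\Delta\sum_r\langle O^r/P^r,|V^r|\rangle$ for every $\widehat R$. We have $\mathbb E\sum_r\langle O^r/P^r,1\rangle=1$, $P^r\ge p$ and $Z^r\le\gamma$. The Cauchy–Schwarz inequality gives

$$\Big(\mathbb E\sum_r\langle O^r/P^r,|V^r|\rangle\Big)^2\le\mathbb E\sum_r\langle O^r/p,(V^r)^2\rangle\le\gamma\,\mathbb E\sum_r\|V^r\|_2^2+\gamma^C\,\mathbb E\zeta.$$

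This is at most $\mathcal E$ after enlarging the constant in Eq. (3). □

### A.7 Proof of Corollary 1

*Proof.* Let $C_0$ and $c_0$ be the constants of Theorem 2.

For (a), take $q=\lceil(2C_0+6)\log(\gamma/\varepsilon)/(\alpha\log h)\rceil$. For large $h$, we have $q\le c_0\sqrt h$ and $C_0q/\sqrt h\le h^{-\alpha/2}$. The first term of Eq. (3) is then at most $\varepsilon^2/2$. Since $h^q\le h(\gamma/\varepsilon)^{(2C_0+6)/\alpha}$, the condition on $d$ gives the same bound for the second term.

For (b), take $q=\lfloor\min\{c_0,1/(eC_0)\}\sqrt h\rfloor$. The bracket in Eq. (3) is at most $2e^{-q}$ when $d\ge h^{C\sqrt h}$. The claim follows for small enough $c$.

For (c), condition on the ratings and propensities. The estimator $\widehat{\mathcal L}(\widehat R;P)$ is a sum of independent terms in $[0,\Delta/(pmn)]$. It has mean $\mathcal L_{\rm ideal}(\widehat R)$ and variance at most $\Delta^2/(pmn)$. By Bernstein's inequality and a union bound, all deviations over $\mathcal H$ are at most $\Delta(\sqrt{2\beta}+\beta)$ with probability at least $1-\delta/2$. By Theorem 2 and Markov's inequality, replacing $P$ with $\widehat P$ costs at most $2\Delta\sqrt{\mathcal E}/\delta$ with probability at least $1-\delta/2$. □

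### A.8 Proof of Theorem 3

*Proof.* We have $\|G\|_{\max}\le\max_{u,i}|x_u||y_i|/\sqrt h$. Each squared norm exceeds $Ch$ with probability at most $e^{-2h}$, which justifies the probability stated before the theorem. Fix factors with $\|G\|_{\max}\le C\sqrt h$.

Let $P^1=2p$ and $P^r=p$ for $r>1$. This mechanism has complexity $2$. Obtain $f'$ by doubling the first row of $L$, so that

$$f_1'=\frac{2f_1}{1+f_1},\qquad f'_r=\frac{f_r}{1+f_1}\quad(r>1).$$

Put $P'^r=p(1+f_1(G))$ for all $r$. Then $P'^rf'_r(G)=P^rf_r(G)$, so the observed data have the same law under both models.

To bound the complexity of $P'$, take

$$W'^r=\kappa D(G)\quad(r\ge1),\qquad W'^0=\kappa\sum_b(D_b+L_{1b})e^{\lambda_bG}.$$

Since $|G|\le C\sqrt h$, some $\kappa\le e^{C\sqrt h}$ makes $W'^r\ge1$. Moreover, $\|e^{\lambda_bG}\|_{\max}\le e^{|\lambda_b|\|G\|_{\max}}$. Hence $W'\in\mathcal W_\gamma$ with $\gamma=e^{C'\sqrt h}$.

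Finally, $P^1/P^2=2$ and $P'^1/P'^2=1$ at every pair. Suppose that all four ratios $P^r/\widehat P^r$ and $P'^r/\widehat P^r$, for $r=1,2$, lay in $[0.9,1.1]$ at some pair. Then $\widehat P^1/\widehat P^2$ would be both at least $18/11$ and at most $11/9$, which is impossible. The squared errors under the two models therefore sum to at least $1/100$. The estimator has the same law under both models, so one of its two expected errors is at least $1/200$. □
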